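# How Good Is the Best Expert in a Sequence?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Experts are drawn independently from an unknown distribution, and the error rate of each can be observed only through independent trials. We ask how many trials are needed to estimate $b_n$, the expected error rate of the best of $n$ experts, to within $\epsilon$ with probability $1-\delta$. For $n\ge2$, $\epsilon\le1/200$ and $\delta\le1/3$, the answer in the worst case over distributions is
$$\Theta\Big(\frac{n}{\epsilon^2}\,\ln\frac1\epsilon\,\ln\frac1\delta\Big).$$
Our algorithm tests one expert at a time. The same trials estimate all of $b_1,\dots,b_n$, and the mean error rate of the best $\alpha$ fraction of experts for all $\alpha\ge1/n$.

We also show that sequential testing is necessary for this rate. If the length of each expert's test must be chosen before that test begins, the optimal number of trials grows by a factor of $\Theta(\ln(n\ln(1/\epsilon)))$.

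## 1 Introduction

Imagine that an agency can send you any number of candidate experts. Before committing to a search, you want to know how good the best of ten candidates would be, and how much you would gain by seeing a thousand. That is, you want to know $b_n$, the expected error rate of the best of $n$ candidates.

Bergman and Rivest (1995) used $b_n$ as the standard against which to measure an expert-finding algorithm. They pointed out that a searcher who does not know the distribution of error rates does not know what to aim for, and they designed their algorithms to work without this knowledge. Here we determine what the knowledge costs.

If error rates were visible, you could average the minima of many groups of $n$ experts. This takes about $N=n\epsilon^{-2}\ln(1/\delta)$ experts. With hidden error rates the task looks much harder, since measuring a single error rate to within $\epsilon$ takes about $\epsilon^{-2}$ trials. Our main result, in section 3, is that $O(N\ln(1/\epsilon))$ trials suffice for every distribution. Section 4 shows that the logarithm cannot be removed. By contrast, an expert within $\epsilon$ of the best of $n$ can be *found* in $O(N)$ trials (Even-Dar, Mannor & Mansour 2002), even in a single pass (Jin, Huang, Tang & Xiao 2021). Knowing the target is therefore strictly more expensive than reaching it.

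Other features of a population of coins have been studied. Tian, Kong and Valiant (2017) learn the distribution from equally many flips of each coin. Lee and Valiant (2021) estimate the fraction of good coins when a gap separates good from bad. Wang, Baharav, Han, Jiao and Tse (2022) treat functionals such as the median under regularity conditions, and Gong and Sellke (2023) estimate approximate quantiles.

The closest methods come from nested simulation. Multilevel Monte Carlo (Heinrich 2001, Giles 2008) combines many short tests with a few long ones. Applied to empirical minima, its standard analysis gives $O(N\ln n\,\ln^2(1/\epsilon))$ trials. Sharper bounds for related quantities are known under assumptions that make near ties rare (Giles & Goda 2019, Giles & Haji-Ali 2019). We borrow the multilevel sum from this work, and the idea of testing longer near a threshold from Wald (1947) and Broadie, Du and Moallemi (2011).

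A recent preprint (arXiv:2612.50848) proves upper and lower bounds for nested expectations with both adaptive and preassigned sample sizes. We have not compared it with our results theorem by theorem, and we claim no priority for estimating the expectation of one known function of one error rate. Our contribution is the sharp joint dependence on $n$, $\epsilon$ and $\delta$, attained for a whole curve at once and with no regularity assumption.

Bergman and Rivest also observed that sequential tests beat fixed-length tests in experiments, and asked for a proof for their two algorithms. Section 5 settles the corresponding question for estimating $b_n$, and determines the advantage up to a constant factor.

## 2 An AI Application: Evaluating a Rule Generator

A program that learns a world model generates predictive rules and keeps those that rarely fail. If the rules are generated independently, and can be tested independently, they form a sequence of experts. The curve $b_1,b_2,\dots$ then describes the generator itself. It tells us whether generating more rules is worthwhile, and which of two generators offers the better rule among $n$.

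Ties and near ties are natural here, since many rules are equivalent or differ only in rare states. We therefore want guarantees that assume nothing about the distribution.

Our upper bounds use only the fact that an expert's trials are independent, identically distributed losses in $[0,1]$. They thus apply also to nested simulation with bounded losses, where the tail means estimated below are called expected shortfalls.

## 3 Learning What to Aim For from an Unknown Distribution

We model the experts as coins. Each coin has a failure probability $r$ drawn independently from an unknown distribution on $[0,1]$. Write $F(x)=\Pr(r\le x)$ and $F(x^-)=\Pr(r<x)$, and let $Q(u)=\min\{x\in[0,1]:F(x)\ge u\}$. Define
$$\Lambda(\alpha)=\int_0^\alpha Q(u)\,du,\qquad H(x)=E\,(x-r)_+ .$$
Then $\Lambda(\alpha)/\alpha$ is the mean error rate of the best $\alpha$ fraction of coins. All constants hidden in our asymptotic notation are absolute.

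Our main theorem is the following.

**Theorem 1** *Let $n\ge1$, $0<\epsilon\le1/2$ and $0<\delta\le1/3$. There is an algorithm that tests one coin at a time, never returns to a coin, and makes at most $O(n\epsilon^{-2}\ln(1/\epsilon)\ln(1/\delta))$ flips. For every $F$, with probability at least $1-\delta$, its estimates satisfy*
$$|\widehat\Lambda(\alpha)-\Lambda(\alpha)|\le\tfrac{\epsilon}{2}\max(\alpha,1/n)\quad\text{for all }\alpha\in[0,1],\tag{1}$$
*and $|\widehat b_m-b_m|\le\epsilon$ for all $m\le n$.*

Two identities connect these quantities. First, $b_1=\Lambda(1)$, and integrating $b_m=\int_0^1Q(u)\,m(1-u)^{m-1}du$ by parts gives
$$b_m=\int_0^1m(m-1)(1-\alpha)^{m-2}\Lambda(\alpha)\,d\alpha\qquad(m\ge2).\tag{2}$$
Second, $H(x)=\int_0^1(x-Q)_+\ge\alpha x-\Lambda(\alpha)$, with equality when $x=Q(\alpha)$ or $\alpha=F(x)$. This is the familiar duality (Rockafellar & Uryasev 2000)
$$\Lambda(\alpha)=\max_x\,(\alpha x-H(x)),\qquad H(x)=\max_\alpha\,(\alpha x-\Lambda(\alpha)).\tag{3}$$

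In particular, (1) determines $H$ to within $\epsilon/2$ everywhere. For a convex 1-Lipschitz function $\varphi$ on $[0,1]$ we have $E\varphi(r)=\varphi(1)-\varphi'(1)H(1)+\int H\,d\varphi'$. So already with $n=1$, one run estimates all such expectations to within $3\epsilon/2$.

The algorithm examines coins at about $\ln(1/\epsilon)$ resolutions. An ordinary multilevel estimate pays for these resolutions twice, once in flips and once in variance. We arrange that a coin contributes variance at essentially a constant number of them. We present the test that makes this possible, then two subroutines, and then the algorithm.

### 3.1 The Location Test

**The Problem** We are given a coin, a resolution $s\in(0,1]$, an integer $B\ge1$, and a finite set $Z$ of *marks*. The largest mark $x$ is the *cutoff*. We want an estimate $y$ of the coin's error rate $r$.

**Requirements** When $y<x-s$, the test should almost never misjudge which side of a mark the coin is on, unless that mark is within $s$ of $y$. Most coins should need only $O(s^{-2})$ flips.

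**The Test** $\mathbf{Locate}(s,B,Z)$ flips the coin in batches of $\lceil8/s^2\rceil$. Let $Y_i$ be the fraction of failures in the first $i$ batches. Stop and return $y=Y_i$ as soon as
$$Y_i\ge x-s\qquad\text{or}\qquad\text{no }z\in Z\text{ satisfies }s<|z-Y_i|\le s\sqrt{B/i}.$$

The test stops after at most $B$ batches. Imagine the flips continued forever, and let $\tau$ be the first $i$ with $|Y_i-r|\le s/2$. Note that $\tau$ does not depend on $B$ or $Z$. Call the coin *slow* if $r<x$ and some mark $z$ satisfies $s/2<|z-r|\le2s\sqrt B$.

**Lemma 1** *For every coin:*

*(a) $\Pr(|y-r|\ge\lambda s)\le3e^{-16\lambda^2}$ for $\lambda\ge1/2$.*

*(b) With probability at least $1-e^{-2B}$ the run is* sound, *in the following sense. If $y<x-s$, then every mark $z$ with $|z-y|>s$ has $y$ and $r$ on the same side of it, and satisfies $|z-r|>s/2$.*

*(c) $E\tau<2$, and the test uses at most $\tau$ batches unless the coin is slow.*

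**Proof:** Hoeffding's inequality gives $\Pr(|Y_i-r|\ge\lambda s)\le2e^{-16i\lambda^2}$. Summing over $i$ proves (a), and also gives $E\tau\le1+\sum_{i\ge1}2e^{-4i}<2$.

Except with probability $2Be^{-4B}\le e^{-2B}$, we have $|Y_i-r|\le\frac s2\sqrt{B/i}$ for all $i\le B$. If $y<x-s$, the test stopped by its second condition. Then $|z-y|>s$ implies $|z-y|>s\sqrt{B/i}\ge2|y-r|$, which proves (b).

Suppose the coin is not slow and the test reaches batch $\tau$. If $r\ge x$, the first stopping condition holds. Otherwise every mark is either within $s$ of $Y_\tau$ or more than $s\sqrt B$ from it, and the second condition holds. ∎

### 3.2 Finding a Cutoff

To study the best $a$ fraction of coins, we first find a cutoff that lets us dismiss most coins quickly.

**Lemma 2** *Given $a\in(0,1]$ and $\epsilon\in(0,1/2]$, one can use $O(1/(a\epsilon^2))$ flips to find $x\in[0,1]$ such that $E\,F(x^-)=O(a)$ and, with probability at least $0.99$,*
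$$F(x^-)\le400a\qquad\text{and}\qquad F(x+\epsilon)\ge a.\tag{4}$$

**Proof:** If $a\ge1/400$, take $x=1$. Otherwise let $M=\lceil1/(100a)\rceil\le1/(80a)$ and $B=\lceil\ln(1/a)\rceil$. A *probe* at $(z,s)$ runs $\mathbf{Locate}(s,B,\{z\})$ on $M$ new coins. It answers "high" if some run returns $y<z-s$. It also halts and answers "high" if it needs more than $60M$ batches. Otherwise it answers "low".

Suppose $F(z^-)\le a$. By Lemma 1, each coin returns $y<z-s$ with probability at most $2a$, and uses at most $2+aB\le3$ batches on average. So "high" has probability at most $1/40+1/20<e^{-2}$.

Suppose instead that $F((z-2s)^-)=\lambda a$ with $\lambda>400$. Each coin returns $y<z-s$ with probability at least $\lambda a/2$. So "low" has probability at most $e^{-\lambda/200}\le e^{-2}$.

Start with $p=0$ and $s=1/4$. While $4s>\epsilon$, take a majority vote of probes at $(p+3s,s)$, increase $p$ by $s$ if the vote is "low", and then multiply $s$ by $3/4$. Finally return $x=p$. The number of steps is known in advance, and the $i$-th step from the end uses $20i+1$ probes. The number of flips is $\sum_iO(i(3/4)^{2i}/(a\epsilon^2))=O(1/(a\epsilon^2))$.

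An answer of probability at most $q$ wins a vote of $R$ probes with probability at most $(4q)^{R/2}$. Since $4e^{-2}<0.55$, the invariant
$$F(p^-)\le400a,\qquad F(p+4s)\ge a$$
is broken at some step with probability at most $\sum_i0.55^{10i}<0.01$. This proves (4). Finally, $p$ moves only on a vote of "low", so
$$E\,F(x^-)\le400a+\sum_{i\ge1}\ \sup_{\lambda\ge400}\lambda a\,(4e^{-\lambda/200})^{10i}=O(a).\qquad∎$$

### 3.3 Measuring Tents

A *tent* on marks $u<z<v$ is a nonnegative 1-Lipschitz function $g$ that vanishes outside $(u,v)$ and is affine on $[u,z]$ and on $[z,v]$. Let $g^-$ and $g^+$ be these two pieces, extended to affine functions on the whole line. The *mass* of the tent is $\Pr(u<r<v)$.

Let $s_j=2^{-j}$. From an output $y_j$ of $\mathbf{Locate}(s_j,B,Z)$ we guess which piece of $g$ applies to the coin:
$$G_j=\begin{cases}g^-&\text{if }u+s_j<y_j<v-s_j\text{ and }y_j<z-s_j,\\ g^+&\text{if }u+s_j<y_j<v-s_j\text{ and }y_j\ge z-s_j,\\ 0&\text{otherwise.}\end{cases}$$

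**Algorithm 1 MeasureTents**

**Input:** *marks $Z$ with cutoff $x\le1$, integers $J\ge0$ and $B\ge1$, and $\mu$ with $1/\mu$ a positive integer.*

1. For each level $j=1,\dots,J$, draw $N_j=4^{J-j}/\mu$ coins.
2. On each coin of level $j$, run $\mathbf{Locate}(s_{j-1},B,Z)$ and then $\mathbf{Locate}(s_j,B,Z)$, with fresh flips. Then flip the coin $4^j$ more times, and let $\widehat r$ be the fraction of failures among these last flips.
3. For a tent $g$, put $D_j=G_j(\widehat r)-G_{j-1}(\widehat r)$. Average $D_j$ over the coins of level $j$, and let $\widehat g$ be the sum of these averages.

The flips do not depend on $g$, so one run serves all tents on $Z$.

**Lemma 3** *Let $d=2^{-J}$ and $B\ge\ln((J+1)/\mu)$. Every tent on $Z$ of mass at most $1200\mu$ satisfies*
$$E\big(\widehat g-Eg(r)\big)^4=O(\mu^4d^4).$$
*The expected number of flips is*
$$O\Big(\frac{J+F(x^-)\,B\min(J+1,\,|Z|B)}{\mu d^2}\Big).\tag{5}$$

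**Proof:** *The guesses are accurate.* In each of the three cases, $G_j$ agrees with $g$ at some point within $s_j$ of $y_j$. Both functions are 1-Lipschitz, so
$$|G_j(q)-g(q)|\le2(s_j+|y_j-q|)\quad\text{for all }q.\tag{6}$$
Lemma 1(a) and Hoeffding's inequality now give $E[D_j^8\mid r]=O(s_j^8)$.

*The guesses rarely change.* Let $p_j(r)=\Pr(G_j\ne G_{j-1}\mid r)$. If $r\notin(u,v)$, every sound run gives $G_j=0$. Hence $\sum_j\sqrt{p_j(r)}\le2Je^{-B}\le2\mu$.

Now let $r\in(u,v)$. The guess $G_j$ is determined by three comparisons, one for each mark: $y_j>u+s_j$, $y_j<z-s_j$ and $y_j<v-s_j$. Let $\overline G_j$ be the guess obtained by using $r$ in place of $y_j$. Each comparison is then monotone in $j$, so $\overline G_j$ changes at most three times.

We claim that a sound run gives $G_j=\overline G_j$ unless some $q\in\{u,z,v\}$ satisfies
$$s_j/2<|q-r|\le s_j+|y_j-r|.\tag{7}$$
Suppose none does. For a mark with $|q-r|>s_j+|y_j-r|$, the comparison has the same outcome for $y_j$ as for $r$. For a mark with $|q-r|\le s_j/2$, the comparison is false for $r$. By soundness it is false for $y_j$ too, provided $y_j<x-s_j$. In the remaining case $y_j\ge x-s_j$, the comparison at $v$ is false for $y_j$. It is then false for $r$ whichever kind of mark $v$ is, and both guesses are $0$. This proves the claim.

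Put $\lambda=|q-r|/s_j$. Event (7) is impossible if $\lambda\le1/2$, and has probability at most $3e^{-16(\lambda-1)^2}$ if $\lambda>2$. Since $\lambda$ doubles with $j$, the square roots of these probabilities have sum $O(1)$. Therefore
$$\sum_{j=1}^J\sqrt{p_j(r)}\le3+2\sum_{j=0}^J\sqrt{\Pr(G_j\ne\overline G_j\mid r)}=O(1).$$
Writing $\pi_j=E\sqrt{p_j(r)}$ and combining the two cases, we get $\sum_j\pi_j=O(\mu)$.

*The fluctuation is small.* The difference $D_j$ vanishes when $G_j=G_{j-1}$. The Cauchy–Schwarz inequality, applied conditionally on the coin, gives $ED_j^2=O(s_j^2\pi_j)$ and $ED_j^4=O(s_j^4\pi_j)$. Since $N_j=s_j^2/(\mu d^2)$ and $s_j\ge d$,
$$\sum_j\frac{ED_j^2}{N_j}=O(\mu^2d^2),\qquad\sum_j\frac{ED_j^4}{N_j^3}=O(\mu^4d^4).$$
By independence, the fourth central moment of $\widehat g$ is at most three times the square of the first sum plus sixteen times the second.

*The bias is small.* The guesses are affine and $\widehat r$ uses fresh flips, so $ED_j=EG_j(r)-EG_{j-1}(r)$. Also $G_0=0$, because $y_0\ge0\ge v-1$. Thus $E\widehat g=EG_J(r)$. By (6), $E[\,|G_J(r)-g(r)|\mid r]$ is $O(d)$ for $r\in(u,v)$. For other $r$ only unsound runs contribute, and it is $O(de^{-B})$ by Cauchy–Schwarz. The bias is therefore $O(\mu d)$.

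*The cost.* At any level, one batch for each coin costs $O(1/(\mu d^2))$ flips in all. The first term of (5) pays for the first $\tau$ batches of each test and for the flips giving $\widehat r$. A given mark makes a given error rate slow at $O(B)$ of the resolutions $s_j$, and only if $r<x$. A slow test uses at most $B$ batches. This gives the second term. ∎

### 3.4 An Algorithm for Learning the Tail

If $z=\lambda u+(1-\lambda)v$ with $0<\lambda<1$, then
$$g_z(r)=\lambda(u-r)_++(1-\lambda)(v-r)_+-(z-r)_+$$
is a tent, and $H(z)=\lambda H(u)+(1-\lambda)H(v)-Eg_z(r)$. We can therefore fill in $H$ by repeated subdivision. To make the tents lighter in each round, we cover clusters of error rates with short intervals that are not subdivided again.

**Algorithm 2 LearnTail**

**Input:** *$a$ with $1/a$ a positive integer, and $\epsilon=2^{-L}$ for an integer $L\ge1$.*

Put $d_k=2^k\epsilon$, $\mu_k=a3^{-k}$ and $B_k=\lceil\ln((L+1)/\mu_k)\rceil$.

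1. **Find a cutoff** $x$ by Lemma 2. If $x=0$, output $\widehat\Lambda=0$. Otherwise let $Z_0=\{-x,0,x\}$, and let $(0,x)$ be the only *live interval* of round $0$.

2. **Place marks.** For each round $k=1,\dots,L$:
   - Run $\mathbf{Locate}(d_k,B_k,\{x\})$ on $k/\mu_k$ new coins.
   - Each output $y<x-d_k$ gives a *buffer* $[y-d_k,y+d_k]$. Keep at most the first $10^6\cdot4^k$ of these, and add the buffer $[x-2d_k,x]$.
   - Form $Z_k$ by adding to $Z_{k-1}$ the buffer endpoints that lie in live intervals of round $k-1$.
   - Remove the buffers from the live intervals of round $k-1$. The open intervals that remain are the live intervals of round $k$.

3. **Estimate $H$ at the marks.** For each round $k=0,\dots,L$, run **MeasureTents** with $Z=Z_k$, $J=L-k$, $B=B_k$ and $\mu=\mu_k$.
   - In round $0$, set $\widehat H(0)=0$, and set $\widehat H(x)=\widehat g$ for the tent $g(r)=(x-|r|)_+$.
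   - In round $k\ge1$, each new mark $z$ lies in a live interval $(u,v)$ of round $k-1$. Set $\widehat H(z)=\lambda\widehat H(u)+(1-\lambda)\widehat H(v)-\widehat g_z$.

4. **Output** $\widehat\Lambda(\alpha)=\max\{\alpha z-\widehat H(z):z\in Z_L,\ z\ge0\}$.

We always have $|Z_k|=O(4^k)$. No interval is live in round $L$, because $d_L=1$.

**Lemma 4** *For every $F$,* **LearnTail** *makes $O(L/(a\epsilon^2))$ flips on average. With probability at least $0.9$, its error is $O(a\epsilon)$ uniformly on $[0,a]$.*

**Proof:** For the error bound, assume (4). If $x=0$ then $\Lambda(\alpha)\le a\epsilon$ on $[0,a]$, so let $x>0$.

*Live intervals are light.* Round $k$ produces at most $401k3^k$ buffers from its coins on average. By Markov's inequality, the probability that any buffer is ever discarded is at most $\sum_k401k(3/4)^k/10^6<0.01$. If none is discarded, every coin of round $k$ with $r<x$ and $|y-r|\le d_k$ has its error rate covered by a buffer.

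Write $r=Q(U)$ with $U$ uniform on $[0,1]$, and divide $[0,400a]$ into $2\cdot3^k$ pieces of length $200\mu_k$. Fix a piece contained in $[0,1]$. Each coin has $U$ in this piece and $|y-r|\le d_k$ with probability at least $100\mu_k$. So the probability that no coin of round $k$ does so is at most $e^{-100k}$. The sum over pieces and rounds is below $0.01$.

The values of $U$ corresponding to a live interval form a subinterval of $[0,400a]$. Outside the failure events above, it contains no whole piece. Hence every live interval of round $k$ has mass at most $400\mu_k$. From now on we condition on an outcome of steps 1 and 2 with this property.

*The estimates at the marks are accurate.* Each tent of round $k$ has mass at most $1200\mu_k$, and there are $O(4^k)$ of them. By the fourth-moment bound of Lemma 3, their largest error has expectation
$$O(4^{k/4}\mu_kd_k)=O\big((2\sqrt2/3)^k\,a\epsilon\big).$$
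Taking convex combinations does not increase the largest error. So the largest error of $\widehat H$ is at most the sum over rounds of these maxima. Since $2\sqrt2/3<1$, Markov's inequality bounds it by $O(a\epsilon)$ with probability $0.95$.

*There are enough marks.* Fix $\alpha\le a$, and let $q=Q(\alpha)\le x+\epsilon$. By (3), it suffices to find a mark $z\ge0$ with $\alpha z-H(z)\ge\Lambda(\alpha)-O(a\epsilon)$. If $q=0$, take $z=0$. If $q\ge x$, take $z=x$, which loses at most $\alpha\epsilon$.

Otherwise, for some $k$, the point $q$ lies both in a live interval $(u,v)$ of round $k-1$ and in a buffer of round $k$. Let $z$ be the larger of $u$ and the left end of that buffer. Then $z$ is a mark, and since $\alpha\le F(q)$,
$$\Lambda(\alpha)-(\alpha z-H(z))=\int_z^q(\alpha-F)\le2d_k\,(F(q)-F(u))\le800\,d_k\mu_{k-1}=O(a\epsilon).$$
The failure probabilities total less than $0.1$.

*The cost.* We now drop the conditioning. Put $W=1/(a\epsilon^2)$ and $h_k=1+k+\ln(1/a)$. Then $1/(\mu_kd_k^2)=(3/4)^kW$ and $B_k=O(h_k+\ln L)$. We have
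$$B_k\min(L+1,|Z_k|B_k)=O(Lh_k^2).$$
Indeed, if $4^k\ge\sqrt L$ then $B_k=O(h_k)$, and otherwise $|Z_k|=O(\sqrt L)$.

Recall that $E\,F(x^-)=O(a)$. By Lemma 1(c), round $k$ of step 2 costs $O(k(3/4)^kW(1+aB_k))$ flips on average. Together with (5), this bounds the expected total by
$$O(W)\ +\ O(WL)\ +\ O\Big(WL\,a\sum_k(3/4)^kh_k^2\Big).\tag{8}$$
The third term pays for the slow tests in steps 2 and 3. The first pays for the rest of steps 1 and 2, and the second for the rest of step 3. Each term is $O(WL)$. ∎

**Proof of Theorem 1:** Stop **LearnTail**, with output $0$, if it would exceed ten times our bound on its expected cost. It still succeeds with probability $0.8$. By Hoeffding's inequality, a majority of $R$ independent runs succeed except with probability $e^{-\Omega(R)}$. In that case the pointwise median of their outputs is uniformly accurate.

Choose $I$ with $1/(4n)<4^{-I}\le1/n$, and put $a_l=4^{l-I}$ for $l=0,\dots,I$. Let $\epsilon'$ be the largest power of two below a sufficiently small constant multiple of $\epsilon$. For each $l$, take the median of $O(l+\ln(1/\delta))$ runs of $\mathbf{LearnTail}(a_l,\epsilon')$, so that it fails with probability at most $\delta2^{-l-1}$. The cost of a run falls by a factor of four with each increase of $l$, so the total cost is as stated.

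To estimate $\Lambda(\alpha)$, use the smallest $a_l\ge\alpha$. Since $a_l\le4\max(\alpha,1/n)$, this gives (1). Put $\widehat b_1=\widehat\Lambda(1)$, and define $\widehat b_m$ for $m\ge2$ by substituting $\widehat\Lambda$ in (2). Then for $2\le m\le n$,
$$|\widehat b_m-b_m|\le\frac\epsilon2\int_0^1m(m-1)(1-\alpha)^{m-2}\Big(\alpha+\frac1n\Big)d\alpha=\frac\epsilon2\Big(1+\frac mn\Big)\le\epsilon.\qquad∎$$

### 3.5 One Experiment for Every $n$

The algorithms of Bergman and Rivest are given only a trial limit $t$. We can likewise spend the trials first and choose $n$ afterwards.

**Theorem 2** *Given $t\ge2$ and $0<\delta\le1/3$, there is an algorithm that makes at most $t$ flips, testing one coin at a time, and defines estimates $\widehat b_1,\widehat b_2,\dots$ with the following property. For every $F$ and each fixed $n$, with probability at least $1-\delta$,*
$$|\widehat b_n-b_n|=O\left(\sqrt{\frac{n\ln t\,\ln(1/\delta)}{t}}\right).$$

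This is the accuracy guaranteed by averaging group minima of $t/\ln t$ experts with visible error rates.

**Proof:** Let experiment $\mathcal E(L)$ consist of the runs $\mathbf{LearnTail}(4^{-i},2^{i-L})$ for $i=0,\dots,L-1$. All of them have $W=4^L$. Summed over these runs, the first and third terms of (8) are $O(L4^L)$.

We pay the second term only once, by sharing flips in step 3. Every run that uses level $j$ of round $k$ needs the same number $4^{L-j}(3/4)^k$ of coins there. Give these runs the same coins and the same $\widehat r$. Run their copies of each location test side by side on a single sequence of flips, until all copies have stopped. This does not change the distribution of any one run. The copies share $\tau$, so only slow tests need flips beyond batch $\tau$.

Thus $\mathcal E(L)$ costs $O(L4^L)$ flips on average, and we cap it at ten times this bound. For each $i<L$, with probability $0.8$, it estimates $\Lambda$ on $[0,4^{-i}]$ to within $O(2^{-i-L})$. For $i\ge L$ the estimate $0$ has this accuracy. In particular no flips are needed when $L\le0$.

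For each $l\ge0$, repeat $\mathcal E(L-l)$ a total of $O(l+\ln(1/\delta))$ times and take medians, so that each estimate fails with probability at most $\delta2^{-l-1}$. This costs $O(L4^L\ln(1/\delta))$ flips. Choose the largest $L\ge0$ for which this cost bound is at most $t$. Then $4^{-L}=O(\ln t\,\ln(1/\delta)/t)$.

Given $n$, define $I$ and $a_l$ as before. On $[0,a_l]$, experiment $\mathcal E(L-l)$ has error
$$O(2^{-(I-l)-(L-l)})=O(\sqrt n\,2^{-L}a_l).$$
So with probability $1-\delta$, inequality (1) holds with $\epsilon=O(\sqrt n\,2^{-L})$. The last calculation in the proof of Theorem 1 finishes the argument. ∎

## 4 Is There a Faster Algorithm?

One might hope that a better test would remove the factor $\ln(1/\epsilon)$. It cannot, even for an algorithm that keeps all its coins and knows that the distribution is one of two.

**Theorem 3** *Let $n\ge2$, $0<\epsilon\le1/200$ and $0<\delta\le1/3$. There are distributions $F_0$ and $F_1$ with the following property. If an algorithm makes at most $t$ flips, and under each distribution estimates $b_n$ to within $\epsilon$ with probability at least $1-\delta$, then*
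$$t=\Omega\big(n\epsilon^{-2}\ln(1/\epsilon)\ln(1/\delta)\big).$$

The two distributions differ slightly at each of about $\ln(1/\epsilon)$ scales. These differences add up in $b_n$, but any one flip is informative about only a constant number of scales. As in Lee and Valiant (2021), we charge the information obtained from a coin to the flips spent on it.

### 4.1 Two Distributions

Put
$$\theta=80\epsilon,\qquad L=\lfloor\log_2(1/\theta)\rfloor,\qquad w=\frac1{8nL}.$$
For $j=1,\dots,L$ let $s_j=2^{-j}$ and $\gamma_j=\theta/s_j\le1$. The distribution $F_0$ has mass $w$ at each of the points $(1\pm s_j)/2$, and $F_1$ has mass $w(1+\gamma_j)$ there. Both put their remaining mass at $1/2$.

Let $T_i(y)=F_i(1/2-y)$ for $y>0$, so that $T_0\le T_1\le1/(4n)$. By symmetry,
$$b_n(F_i)=\int_0^{1/2}\big[(1-T_i(y))^n+T_i(y)^n\big]\,dy.$$
The derivative of $(1-T)^n+T^n$ is at most $-n/2$ on $[0,1/(4n)]$. Hence
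$$b_n(F_0)-b_n(F_1)\ge\frac n2\sum_j\frac{w\gamma_js_j}{2}=\frac{\theta}{32}>2\epsilon.$$
A successful algorithm thus distinguishes $F_0$ from $F_1$. Let $K$ be the Kullback–Leibler divergence of its transcript law under $F_0$ from that under $F_1$. The data-processing inequality gives
$$K\ge(1-2\delta)\ln\frac{1-\delta}{\delta}=\Omega(\ln(1/\delta)).\tag{9}$$

### 4.2 The Information in One Flip

Write a coin's history $h$ as a sequence of signs $\xi_l$, with $+1$ for a failure. Put
$$\ell_j^\pm(h)=\prod_l(1\pm s_j\xi_l),\qquad\ell_j=\frac{\ell_j^++\ell_j^-}2,\qquad e_j=\frac{\ell_j^+-\ell_j^-}2.$$
Under $F_i$, a coin flipped $|h|$ times shows $h$ with probability $2^{-|h|}p_i(h)$, where
$$p_0=1-2wL+2w\sum_j\ell_j,\qquad p_1-p_0=2w\sum_j\gamma_j(\ell_j-1).$$
We have $p_0\ge7/8$ and $p_0\ge2w\sum_j(1+\ell_j)$. With $f(\ell)=(\ell-1)^2/(\ell+1)$, the Cauchy–Schwarz inequality gives
$$\frac{(p_1-p_0)^2}{p_0}\le\Phi,\qquad\text{where }\ \Phi(h)=2w\sum_j\gamma_j^2f(\ell_j(h)).\tag{10}$$

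**Lemma 5** *For every history $h$, $\ \frac12\big(\Phi(h{+})+\Phi(h{-})\big)-\Phi(h)=O(w\theta^2)$.*

**Proof:** One more flip changes $\ell_j$ by $\pm s_je_j$, which is at most $\ell_j/2$ in size. Since $f''(\ell)=8/(1+\ell)^3$, Taylor's theorem bounds the quantity in the lemma by
$$64\,w\theta^2\sum_j\frac{e_j^2}{(1+\ell_j)^3}.$$
We show that the sum is $O(1)$. By symmetry, suppose $h$ has $k$ minus signs and $k+S$ plus signs, with $S\ge0$. Then $\ell_j^\pm=(1\pm s_j)^S(1-s_j^2)^k$.

If $Ss_j\le1$, then $0\le e_j\le Ss_j(1+s_j)^S\le3Ss_j$. These terms are bounded by a geometric series.

If $Ss_j>1$, we use $0\le e_j\le\ell_j^+/2\le\ell_j$ to bound the term by $2\exp(-|\ln\ell_j^+|)$. Now
$$\ln\ell_j^+=S\ln(1+s_j)\,(1-\kappa_j),\qquad\kappa_j=\frac kS\cdot\frac{-\ln(1-s_j^2)}{\ln(1+s_j)}.$$
The function $-\ln(1-s^2)/s^2$ increases with $s$, and $\ln(1+s)/s$ decreases. Hence $\kappa_{j+1}\le\kappa_j/2$, and at most two indices have $1/2<\kappa_j<3/2$. For all other indices $|\ln\ell_j^+|\ge Ss_j/4$, and these terms also have a bounded sum. ∎

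**Proof of Theorem 3:** Let $\rho=p_1/p_0$. Comparing the masses of the atoms shows that $\rho\ge1/2$. The likelihood ratio of a transcript is $\prod_c\rho(h_c)$, where $h_c$ is the history of coin $c$.

Under $F_0$, and given the whole past, a coin with history $h$ next shows $\pm$ with probability $p_0(h\pm)/(2p_0(h))$. It follows that each $\rho(h_c)$ is a martingale with mean $1$. It also follows, by Lemma 5 and $p_0\ge7/8$, that each flip increases $\sum_c\Phi(h_c)/p_0(h_c)$ by $O(w\theta^2)$ in expectation. This sum starts at $0$.

For $\rho\ge1/2$ we have $\rho-1-\ln\rho\le(\rho-1)^2$. Writing $E_0$ for expectation under $F_0$, we obtain
$$K=E_0\sum_c\big(\rho(h_c)-1-\ln\rho(h_c)\big)\le E_0\sum_c(\rho(h_c)-1)^2.\tag{11}$$
By (10), the right side is at most $E_0\sum_c\Phi(h_c)/p_0(h_c)=O(w\theta^2t)$. Comparing with (9) proves the theorem. ∎

## 5 Comparison of Sequential and Fixed-Length Tests

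Call an algorithm *fixed-length* if it chooses the number of flips of each coin before flipping that coin, and never returns to it. The lengths may differ from coin to coin and may depend on the results for earlier coins. Jamieson, Haas and Recht (2016) found a logarithmic penalty for equal-length tests in the search for a rare type of coin. For our problem the penalty is as follows.

**Theorem 4** *Let $n\ge2$, $0<\epsilon\le1/200$ and $0<\delta\le1/3$. The smallest trial limit with which a fixed-length algorithm can estimate $b_n$ to within $\epsilon$ with probability $1-\delta$, for every $F$, is*
$$\Theta\Big(\frac n{\epsilon^2}\,\ln\frac1\epsilon\ \ln\Big(n\ln\frac1\epsilon\Big)\ln\frac1\delta\Big).$$

**Proof:** For the upper bound, let **Locate** always use $B$ batches, and remove the batch limit from the probes of Lemma 2. Parts (a) and (b) of Lemma 1 still hold, and so do all the error bounds. **LearnTail** is now a fixed-length algorithm. It makes $O(W\ln(2/a))$ flips in step 1, and
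$$O\Big(W\sum_k(3/4)^kLB_k\Big)=O(WL\ln(2L/a))$$
flips afterwards, so it needs no cap. The proof of Theorem 1 then gives the stated bound.

For the lower bound, use $F_0$ and $F_1$ from section 4. A coin assigned $m$ flips contributes $E_*[(p_1-p_0)^2/p_0]$ to the right side of (11), where $E_*$ averages over $m$ fair flips. Put $\Gamma=\frac12\ln(1/w)$. Split the sum defining $p_1-p_0$ as $X+Y$, where $X$ contains the terms with $ms_j^2>\Gamma$.

The argument for (10), together with $E_*f(\ell_j)\le E_*(1+\ell_j)=2$, gives
$$E_*\frac{X^2}{p_0}\le4w\theta^2\sum_{ms_j^2>\Gamma}s_j^{-2}=O(w\theta^2m/\Gamma).$$
For each term of $Y$,
$$E_*(\ell_j-1)^2=\frac{(1+s_j^2)^m+(1-s_j^2)^m}2-1\le\cosh(ms_j^2)-1\le m^2s_j^4e^\Gamma.$$
By Minkowski's inequality,
$$\sqrt{E_*Y^2}\le2w\theta me^{\Gamma/2}\sum_{ms_j^2\le\Gamma}s_j\le4w\theta\sqrt{m\Gamma e^\Gamma}.$$
Since $we^\Gamma=e^{-\Gamma}$, we get $E_*Y^2=O(w\theta^2m/\Gamma)$ as well. Summing over coins gives $K=O(w\theta^2t/\Gamma)$, and (9) completes the proof. ∎

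For comparison, suppose error rates are visible. Then $O(N)$ experts suffice, by Hoeffding's inequality applied to group minima. To see that $\Omega(N)$ are needed, let the error rates be $0$ or $1$, with $\Pr(r=0)$ equal to $1/(4n)$ or to $(1+\theta)/(4n)$. The two values of $b_n$ differ by at least $\theta/8$, and the divergence per expert is $O(\theta^2/n)$, so (9) applies. Table 1 collects the results.

| Access to the experts | Cost of estimating $b_n$ |
|---|---|
| Visible error rates | $\Theta(N)$ experts |
| Sequential tests | $\Theta(N\ln\frac1\epsilon)$ trials |
| Fixed-length tests | $\Theta\big(N\ln\frac1\epsilon\,\ln(n\ln\frac1\epsilon)\big)$ trials |

Table 1: Worst-case costs for $n\ge2$, $\epsilon\le1/200$ and $\delta\le1/3$, where $N=n\epsilon^{-2}\ln(1/\delta)$.

## 6 Conclusions

We have determined, up to a constant factor, the worst-case cost of learning how good the best of $n$ experts is. Theorems 1 and 3 show that one visible error rate is worth $\Theta(\ln(1/\epsilon))$ trials for this purpose. They also show that returning to earlier experts saves at most a constant factor. Theorem 4 shows that fixed-length tests lose an unbounded factor. This last result concerns estimation, and does not decide Bergman and Rivest's question about their two search algorithms.

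Our hard distributions have near ties at every scale, and one expects many distributions to be easier. It remains open to characterize the cost of estimating $b_n$ for each distribution, and to attain that cost without knowing the distribution.

## References

Bergman, R. & Rivest, R. L. (1995), Picking the Best Expert from a Sequence, MIT.

Broadie, M., Du, Y. & Moallemi, C. C. (2011), 'Efficient risk estimation via nested sequential simulation', *Management Science* **57**.

Even-Dar, E., Mannor, S. & Mansour, Y. (2002), PAC bounds for multi-armed bandit and Markov decision processes, *in* 'Proceedings, COLT'.

Giles, M. B. (2008), 'Multilevel Monte Carlo path simulation', *Operations Research* **56**.

Giles, M. B. & Goda, T. (2019), 'Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI', *Statistics and Computing* **29**.

Giles, M. B. & Haji-Ali, A.-L. (2019), Multilevel nested simulation for efficient risk estimation, arXiv:1802.05016.

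Gong, X.-Y. & Sellke, M. (2023), Asymptotically optimal pure exploration for infinite-armed bandits, arXiv:2306.01995.

Heinrich, S. (2001), Multilevel Monte Carlo methods, *in* 'Large-Scale Scientific Computing', Springer.

Jamieson, K., Haas, D. & Recht, B. (2016), On the detection of mixture distributions with applications to the most biased coin problem, arXiv:1603.08037.

Jin, T., Huang, K., Tang, J. & Xiao, X. (2021), Optimal streaming algorithms for multi-armed bandits, *in* 'Proceedings, ICML'.

Lee, J. C. H. & Valiant, P. (2021), Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins, *in* 'Proceedings, SODA'. arXiv:1904.09228.

Rockafellar, R. T. & Uryasev, S. (2000), 'Optimization of conditional value-at-risk', *Journal of Risk* **2**.

Tian, K., Kong, W. & Valiant, G. (2017), Learning populations of parameters, *in* 'Proceedings, NeurIPS'.

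Wald, A. (1947), *Sequential Analysis*, John Wiley & Sons.

Wang, Y., Baharav, T. Z., Han, Y., Jiao, J. & Tse, D. (2022), Beyond the best: estimating distribution functionals in infinite-armed bandits, *in* 'Proceedings, NeurIPS'.

*Where curvature matters in adaptive estimation of nested expectations*, preprint, arXiv:2612.50848.
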